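# The Black Hole of Ignorance over Filters: A Non-axiomatizability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine showed that in $\mathbf{S4}$ third-order ignorance is equivalent to second-order ignorance, so that all higher orders fall into a "black hole". Fan proposed to study the forms of ignorance beyond $\mathbf{S4}$, under neighborhood semantics, and axiomatized the bimodal logic of Fitchean and first-order ignorance over filters. We prove that the bimodal logic of the filters validating Fine's equivalence is not recursively enumerable, so it has no effective axiomatization. Adding the equivalence to Fan's system, or to $\mathbf K$, gives an undecidable logic that is not the logic of any class of neighborhood frames. In contrast, using a recent theorem of Jiewertz, we show that the logic of the factive filters validating the equivalence is finitely axiomatizable and decidable.

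## 1 Introduction

An agent is *ignorant whether* $\varphi$, written $\nabla\varphi$, if she knows neither $\varphi$ nor its negation. She is *ignorant of* $\varphi$, written $\bullet\varphi$, if $\varphi$ is a truth that she does not know. Fine [7] calls these forms first-order and Fitchean ignorance. He observes that in $\mathbf{S4}$ the hierarchy $\nabla\varphi,\nabla\nabla\varphi,\dots$ stops at its second member:

$$\mathrm{BH}\qquad \nabla\nabla\nabla p\leftrightarrow\nabla\nabla p .$$

This *black hole* of ignorance has been regarded as a defect [2], and the conditions that produce higher-order ignorance have been examined in several settings [1, 5]. Axioms on iterated contingency, the alethic counterpart of $\nabla$, go back to Montgomery and Routley [14, 15].

With the black hole as motivation, Fan [4] gives up $\mathbf{S4}$, including the factivity of the underlying attitude, and studies $\nabla$ and $\bullet$ together under neighborhood semantics. Among the classes axiomatized there is the class of filters, on which the attitude is normal. This leaves a basic question. What is the logic of the filters on which the black hole occurs? An answer would say what we are committed to by the black hole itself, apart from the assumptions that Fine used to derive it.

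We show that no proof system can give the answer.

1. The logic of the filters validating BH is not recursively enumerable (Thm. 18).
2. Fan's system plus BH is undecidable and is not the logic of any class of neighborhood frames. The same holds for $\mathbf K+\mathrm{BH}$ and $\mathbf{KD}+\mathrm{BH}$ (Thm. 19).
3. The logic of the *factive* filters validating BH is finitely axiomatizable, has the finite model property, and is decidable (Thm. 25).

Gerson [8] proved that the Kripke incomplete logics of Fine [6] and Thomason [16] are also neighborhood incomplete, and Litak [13] extended incompleteness to complete algebras. Thomason [17] reduced second-order logic to consequence over Kripke frames. The axioms in these works were built for the purpose. Kripke incomplete logics of independent origin appear in [3, 11], and bimodal examples whose Kripke frames have a non-enumerable logic appear in [10]. Here the axiom is a single one-variable principle of modal depth three taken from epistemology, and even its neighborhood frames have a non-enumerable logic.

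The proof derives from BH some relativized forms of the McKinsey axiom, read as a statement about two-colorings as in [9]. Six of them act as commutation laws and carry a computation along a grid, as commutation does in product logics (see [10]). A seventh expresses induction. Since a neighborhood frame allows every set as a proposition, induction forces the computation to stop.

Sec. 2 fixes notation, and Sec. 3 defines knowledge from the two forms of ignorance. Sec. 4 encodes Turing machines, and Sec. 5 draws the negative conclusions. Sec. 6 treats the factive case, and Sec. 7 lists some questions.

## 2 Syntax and Neighborhood Semantics

Fix a countably infinite set of propositional variables.

**Definition 1 (Languages).** $\mathcal L(\Box)$ is the propositional language with the operator $\Box$, and $\mathcal L(\nabla,\bullet)$ is the one with the operators $\nabla$ and $\bullet$. We write $\Diamond$ for $\neg\Box\neg$ and $\Delta$ for $\neg\nabla$. We also regard $\mathcal L(\nabla,\bullet)$ as a fragment of $\mathcal L(\Box)$, through
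$$\nabla\varphi:=\neg\Box\varphi\wedge\neg\Box\neg\varphi,\qquad \bullet\varphi:=\varphi\wedge\neg\Box\varphi .$$

**Definition 2 (Neighborhood structures).** A *frame* is a pair $\langle S,N\rangle$ with $S\ne\emptyset$ and $N:S\to\mathcal P(\mathcal P(S))$. A *model* adds a valuation. The formula $\Box\varphi$ is true at $s$ iff the truth set of $\varphi$ belongs to $N(s)$. A frame

- is a *filter* if each $N(s)$ contains $S$ and is closed under binary intersections and supersets;
- has $(d)$ if $X\in N(s)$ implies $S\setminus X\notin N(s)$;
- has $(t)$, or is *factive*, if $X\in N(s)$ implies $s\in X$.

The *logic* of a class of frames is the set of formulas valid on all its members.

A Kripke frame $\langle S,R\rangle$ is identified with the filter given by $N(s)=\{X\mid R(s)\subseteq X\}$. It has $(d)$ iff it is serial, and $(t)$ iff it is reflexive. We say that $s$ *sees* the points of $R(s)$.

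**Definition 3.** A frame *has a black hole* if it validates BH. We write $\mathrm{BH}^{\to}$ for $\nabla\nabla\nabla p\to\nabla\nabla p$.

Let $\mathbf K^{\nabla\bullet}$ be the system of [4, Sec. 5]. We need only the following facts about it. It has finitely many axiom schemas, its rules are modus ponens and replacement of equivalents under $\nabla$ and $\bullet$, and it is sound and complete for the class of filters. Adding an axiom to a system always means adding all its instances.

For $\mathcal L(\Box)$-formulas, write $\Gamma\Vdash\varphi$ if $\varphi$ follows by modus ponens and necessitation from $\Gamma$, the theorems of $\mathbf K$, and the instances of $\mathrm{BH}^\to$. Two standard facts will be used.

- To prove $\Gamma\Vdash\varphi$, it suffices to verify $\varphi$ in the Kripke models in which $\Gamma$ and all instances of $\mathrm{BH}^\to$ are true everywhere. This follows from the canonical model construction.
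- Suppose $\Gamma\Vdash\varphi$. If $\Gamma$ is true everywhere in a model based on a filter validating $\mathrm{BH}^\to$, then so is $\varphi$.

## 3 Expressivity

Define
$$\boxtimes\varphi:=(\varphi\wedge\neg{\bullet}\varphi)\vee(\Delta\varphi\wedge{\bullet}\neg\varphi),$$
and let $\varphi^\boxtimes$ result from $\varphi\in\mathcal L(\Box)$ by replacing $\Box$ with $\boxtimes$. For a frame $\mathcal F=\langle S,N\rangle$, let $\mathcal F^d=\langle S,N^d\rangle$, where
$$N^d(s)=\{X\in N(s)\mid s\in X\text{ or }S\setminus X\notin N(s)\}.$$

**Proposition 4.** Fix a frame $\mathcal F$ and a valuation.

(a) $\mathcal F^d$ has $(d)$, and it equals $\mathcal F$ if $\mathcal F$ has $(d)$. If $\mathcal F$ is a filter, so is $\mathcal F^d$.

(b) Each $\mathcal L(\nabla,\bullet)$-formula has the same truth set on $\mathcal F$ and on $\mathcal F^d$.

(c) The truth set of $\varphi^\boxtimes$ on $\mathcal F$ is that of $\varphi$ on $\mathcal F^d$.

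*Proof.* Whenever $N(s)$ contains two complementary sets, $N^d(s)$ omits the one that does not contain $s$. It omits nothing else. Thus a proper filter is unchanged, and $\mathcal P(S)$ becomes $\{X\mid s\in X\}$. This gives (a) and (b).

For (c), let $X$ be the truth set of $\psi$. If $s\in X$, then $\boxtimes\psi$ holds at $s$ iff $X\in N(s)$. If $s\notin X$, it holds iff $X\in N(s)$ and $S\setminus X\notin N(s)$. In both cases the condition is $X\in N^d(s)$. Now use induction on $\varphi$. ∎

In particular, $\mathcal L(\nabla,\bullet)$ and $\mathcal L(\Box)$ are equally expressive over $(d)$-models. The opposite was conjectured in the 2023 version of [4].

**Proposition 5.** If $\varphi$ is a theorem of $\mathbf K$ (resp. $\mathbf K+\mathrm{BH}$), then $\varphi^\boxtimes$ is provable in $\mathbf K^{\nabla\bullet}$ (resp. $\mathbf K^{\nabla\bullet}+\mathrm{BH}$). For $\varphi\in\mathcal L(\nabla,\bullet)$, the system $\mathbf K^{\nabla\bullet}$ proves $\varphi\leftrightarrow\varphi^\boxtimes$.

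*Proof.* By Prop. 4, these equivalences and the translations of the theorems of $\mathbf K$ are valid on filters, hence provable. For the same reason, the translation of an instance of BH is provably equivalent to an instance of BH. Finally, if $\psi$ is provable, replacement of equivalents gives $\boxtimes\psi\leftrightarrow\boxtimes\top$, and hence $\boxtimes\psi$. ∎

## 4 Encoding Computations

### 4.1 Machines and formulas

We use deterministic Turing machines started on an empty one-way infinite tape. We assume that they never write the blank $\sqcup$, and that they halt only on square $0$, by accepting or by rejecting. A halted configuration is repeated forever.

Merging the state into the scanned symbol, we describe such a machine $M$ by a finite alphabet and a local rule $\delta$. The content $c_j(i)$ of square $i$ at time $j$ satisfies
$$c_{j+1}(i)=\delta\big(c_j(i-1),c_j(i),c_j(i+1)\big),\qquad\text{where } c_j(-1):=\sqcup .$$
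We have $c_j(i)=\sqcup$ for $i>j$. For $i\ge0$, if $c_j(i)=\sqcup$ then $c_j(i+1)=\sqcup$. There are symbols $\mathsf{acc}$ and $\mathsf{rej}$, occurring only on square $0$, that appear iff $M$ accepts and iff $M$ rejects, respectively.

Recall that the non-accepting machines do not form a recursively enumerable set, and that no decidable set separates the accepting machines from the rejecting ones.

We use variables $\mathsf f,\mathsf{live},\mathsf{first}$, and variables $l_a,m_a,r_a$ (left, middle, right) for each symbol $a$. Each of
$$C_\kappa\ (\kappa\in\mathbb Z_6),\quad P_0,\ P_1,\quad W_0,\ W_1,\ W_*,\quad \mathit{Top}$$
is the conjunction of a new variable with $\neg\mathsf f$. For $\varepsilon\in\{0,1\}$, let $C^\varepsilon$ be the disjunction of the $C_\kappa$ with $\kappa$ of parity $\varepsilon$. Put
$$C:=C^0\vee C^1,\qquad \Box_\kappa\varphi:=\Box(C_\kappa\to\varphi),\qquad \Diamond_\kappa\varphi:=\Diamond(C_\kappa\wedge\varphi),$$
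$$\mathit{Start}:=C_0\wedge\mathsf{first}\wedge m_{c_0(0)}\wedge r_\sqcup .$$

A *test* is one of the following seven quadruples $(T,A,B,Q)$:
$$(C_\kappa\wedge\mathsf{live},\ C_{\kappa+3},\ C_{\kappa+1},\ C_{\kappa+4})\quad(\kappa\in\mathbb Z_6),\qquad (\mathit{Top},\ W_0,\ W_1\vee W_*,\ P_0\vee P_1).$$
Each test has a new variable $b$ of its own.

**Definition 6.** Let $\theta$ be the conjunction of the following formulas.

1. $\Diamond\mathsf f\wedge\Box(\mathsf f\to\Box\mathsf f\wedge\Box\Box\mathsf f)$.
2. For each test, $T\to\Box\big((A\vee\Diamond(\neg Q\wedge\neg b))\wedge(B\vee\Diamond(\neg Q\wedge b))\big)$.
3. For each test, $T\to\Diamond(\Box\Box\neg Q\wedge\Delta\Delta b)\wedge\Diamond\big(\Diamond(\Box\neg Q\wedge\nabla b)\wedge\Diamond(\Box\neg Q\wedge\Delta b)\big)$.
4. $\neg(P_0\wedge P_1)$ and $W_*\to\Diamond(P_0\wedge\Diamond\mathit{Start})$, and for each $\varepsilon$,
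$$W_\varepsilon\to\Diamond P_\varepsilon\wedge\Box(\Diamond C^{1-\varepsilon}\to P_{1-\varepsilon}),\qquad P_\varepsilon\to\Box\big(C\to\Box(C\to C^{1-\varepsilon})\big).$$
5. For each $\kappa$, the implication from $C_\kappa$ to all of the following, for all symbols $a,a',a''$:
   - exactly one $l$-variable, one $m$-variable and one $r$-variable hold;
   - $\neg m_{\mathsf{rej}}$, $\ m_\sqcup\to r_\sqcup$, and $\neg m_\sqcup\to\Diamond_{\kappa+1}\top$;
   - $m_a\to\Box_{\kappa+1}l_a$ and $r_a\to\Box_{\kappa+1}m_a$;
   - $l_a\wedge m_{a'}\wedge r_{a''}\to\Box_{\kappa+3}m_{\delta(a,a',a'')}$;
   - $\mathsf{live}\to\Box_{\kappa+1}\mathsf{live}\wedge\Diamond_{\kappa+3}\top$;
   - $\mathsf{first}\to l_\sqcup\wedge(m_{\mathsf{acc}}\vee\mathsf{live})\wedge\Box_{\kappa+3}\mathsf{first}$.

Put
$$G:=\theta\wedge\Box(\mathsf f\vee\theta)\wedge\Box\Box(\mathsf f\vee\theta),\qquad \Theta_M:=G\wedge\mathit{Top}.$$

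Intuitively, square $i$ at time $j$ is a $C_{i+3j}$-point. Thus $\Box_{\kappa+1}$ looks one square to the right, and $\Box_{\kappa+3}$ looks one moment ahead. The formula $\Theta_M$ is computable from $M$.

### 4.2 Consequences of the black hole

In the proofs of Lemmas 7–10 we work in a Kripke model in which the premises and all instances of $\mathrm{BH}^\to$ are true everywhere.

**Lemma 7.** If $\alpha$ tautologically implies $\neg\mathsf f$, then $\Vdash G\wedge\Box\Box\neg\alpha\to\Box\Box\Box\neg\alpha$. Consequently, $\Vdash G\to\Box(\mathsf f\vee G)$.

*Proof.* Suppose that $x$ satisfies $G\wedge\Box\Box\neg\alpha$, and that $xRvRyRu$ with $\alpha$ true at $u$. By item 1 at $x$, the point $v$ falsifies $\mathsf f$, so it satisfies $\theta$. By item 1 at $v$, the same holds for $y$. We use item 1 three more times.

- $y$ sees $u$ and an $\mathsf f$-point, so $\nabla\alpha$ holds at $y$.
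- $v$ sees $y$ and a $\Box\mathsf f$-point, so $\nabla\nabla\alpha$ holds at $v$.
- $x$ sees $v$ and a $\Box\Box\mathsf f$-point, so $\nabla\nabla\nabla\alpha$ holds at $x$.

By $\mathrm{BH}^\to$, $x$ satisfies $\nabla\nabla\alpha$, contrary to $\Box\Box\neg\alpha$. For the second claim take $\alpha=\neg\mathsf f\wedge\neg\theta$. ∎

From now on we use without comment that $G$ passes to all successors falsifying $\mathsf f$.

**Lemma 8.** For each test and each formula $\varphi$,
$$\Vdash G\wedge T\wedge\Box\big(B\to\Diamond(Q\wedge\varphi)\big)\to\Diamond\big(A\wedge\Box(Q\to\varphi)\big).$$

*Proof.* Let $x$ satisfy the antecedent, and put $\pi:=(\neg Q\wedge b)\vee(Q\wedge\varphi)$. Outside $Q$, this formula agrees with $b$. So by item 3, $x$ has one successor falsifying $\nabla\nabla\pi$ and one satisfying it. Hence $x$ satisfies $\nabla\nabla\nabla\pi$, and therefore $\nabla\nabla\pi$. In particular, some successor $y$ of $x$ satisfies $\Delta\pi$.

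The point $y$ sees a $\pi$-point: by the antecedent if $y$ satisfies $B$, and by item 2 otherwise. Thus $y$ satisfies $\Box\pi$. This gives $\Box(Q\to\varphi)$ at $y$, and by item 2 it also gives $A$. ∎

The next lemma says that if $\Theta_M$ is true somewhere, then every inductive proposition is true at some starting point.

**Lemma 9.** For each formula $\zeta$,
$$\Box(C\to\zeta)\to\zeta,\quad G\wedge\mathit{Start}\to\neg\zeta\quad\Vdash\quad\neg\Theta_M .$$

*Proof.* Put $\mu:=\Box(C\to\zeta)$. We first show that
$$G\wedge W_\varepsilon\wedge\Box(P_{1-\varepsilon}\to\mu)\to\Box(P_\varepsilon\to\mu).\tag{$*$}$$
Let $w$ satisfy the antecedent, and put $\alpha:=C^{1-\varepsilon}\wedge\neg\zeta$. By item 4, a successor of $w$ that sees a $C^{1-\varepsilon}$-point satisfies $P_{1-\varepsilon}$, and hence $\mu$. So $w$ satisfies $\Box\Box\neg\alpha$, and by Lemma 7 also $\Box\Box\Box\neg\alpha$.

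Let $v$ be a $P_\varepsilon$-successor of $w$, and let $y$ be a $C$-successor of $v$. By item 4 at $v$, every $C$-successor of $y$ satisfies $C^{1-\varepsilon}$, and hence $\zeta$. By the first premise, $y$ satisfies $\zeta$. This proves $(*)$.

Now suppose that $x$ satisfies $\Theta_M$, and put $\varphi:=(P_0\wedge\neg\mu)\vee(P_1\wedge\mu)$. Every $(W_1\vee W_*)$-successor $w$ of $x$ sees a $\varphi$-point:

- If $w$ satisfies $W_*$, it sees a $P_0$-point that sees a $(G\wedge\mathit{Start})$-point. By the second premise, this $P_0$-point falsifies $\mu$.
- If $w$ satisfies $W_1$ and sees no $(P_0\wedge\neg\mu)$-point, then by $(*)$ and item 4 it sees a $(P_1\wedge\mu)$-point.

By Lemma 8, $x$ has a $W_0$-successor $w$ all of whose $(P_0\vee P_1)$-successors satisfy $\varphi$. So $\mu$ holds at all $P_1$-successors of $w$ and at none of its $P_0$-successors. As $w$ has a $P_0$-successor, this contradicts $(*)$. ∎

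### 4.3 Machines that do not accept

Let formulas $\sigma_{i,j}$ be given for $i,j\in\mathbb N$. They are meant to describe the tape at time $j$ from square $i$ onwards. Writing $\kappa=i+3j$, define
$$\begin{aligned}
E_{i,j}&:=\ \sigma_{i,j}\leftrightarrow\big(m_{c_j(i)}\wedge\Box_{\kappa+1}\sigma_{i+1,j}\big),\\
\beta_i&:=\ G\wedge C_i\wedge m_{c_0(i)}\wedge r_\sqcup\to\sigma_{i,0},\\
\tau_{i,j}&:=\ G\wedge C_\kappa\wedge\mathsf{live}\wedge l_{c_j(i-1)}\wedge\sigma_{i,j}\to\Diamond_{\kappa+3}\sigma_{i,j+1},\\
\gamma_j&:=\ \neg(G\wedge C_{3j}\wedge\mathsf{first}\wedge\sigma_{0,j}).
\end{aligned}$$
Note that $\beta_0\wedge\gamma_0$ implies $\neg(G\wedge\mathit{Start})$.

**Lemma 10.**

(a) $E_{i,0}\Vdash\Box(C\to\beta_{i+1})\to\beta_i$.

(b) $E_{i,j},E_{i+1,j},E_{i,j+1}\Vdash\Box(C\to\tau_{i+1,j})\to\tau_{i,j}$.

(c) If $c_j(0)\neq\mathsf{acc}$, then $E_{0,j}\Vdash\tau_{0,j}\wedge\Box(C\to\gamma_{j+1})\to\gamma_j$.

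*Proof.* We use item 5 throughout.

(a) Let $x$ satisfy $\Box(C\to\beta_{i+1})$ and the antecedent of $\beta_i$. Its $C_{i+1}$-successors satisfy $m_\sqcup$ and $r_\sqcup$. Since $c_0(i+1)=\sqcup$, they satisfy $\sigma_{i+1,0}$. So $x$ satisfies $\sigma_{i,0}$.

(b) Let $x$ satisfy $\Box(C\to\tau_{i+1,j})$ and the antecedent of $\tau_{i,j}$. Then $l_{c_j(i-1)}$ and $m_{c_j(i)}$ hold at $x$. So does $r_{c_j(i+1)}$. This is immediate if $c_j(i)=\sqcup$. Otherwise $x$ has a $C_{\kappa+1}$-successor, which satisfies $\sigma_{i+1,j}$ and hence $m_{c_j(i+1)}$.

Every $C_{\kappa+1}$-successor of $x$ satisfies the antecedent of $\tau_{i+1,j}$, and therefore $\Diamond_{\kappa+4}\sigma_{i+1,j+1}$. By Lemma 8, some $C_{\kappa+3}$-successor $y$ of $x$ satisfies $\Box_{\kappa+4}\sigma_{i+1,j+1}$. The three symbols at $x$ force $m_{c_{j+1}(i)}$ at $y$. Thus $y$ satisfies $\sigma_{i,j+1}$.

(c) A point falsifying $\gamma_j$ satisfies $l_\sqcup$ and $m_{c_j(0)}$, and so $\mathsf{live}$. If it satisfies $\tau_{0,j}$, it has a $C_{3j+3}$-successor satisfying $\sigma_{0,j+1}$. That successor falsifies $\gamma_{j+1}$. ∎

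**Proposition 11.** If $M$ rejects, then $\neg\Theta_M$ is a theorem of $\mathbf K+\mathrm{BH}^\to$.

*Proof.* Let $c_n(0)=\mathsf{rej}$. Put $\sigma_{i,j}:=\top$ for $i+j>n$. For $i+j\le n$, define $\sigma_{i,j}$ recursively as the right-hand side of $E_{i,j}$.

Trivially $\Vdash\beta_{n+1}$, so $\Vdash\beta_0$ by Lemma 10(a). For $i+j=n$ we have $\Vdash\tau_{i,j}$ by item 5, so $\Vdash\tau_{0,j}$ for all $j\le n$ by Lemma 10(b). Since item 5 excludes $m_{\mathsf{rej}}$, we have $\Vdash\gamma_n$, so $\Vdash\gamma_0$ by Lemma 10(c). Hence $\Vdash\neg(G\wedge\mathit{Start})$. Now apply Lemma 9 with $\zeta=\top$. ∎

The next proposition also covers machines that run forever. It is the step that needs arbitrary sets as propositions.

**Proposition 12.** If $M$ does not accept, then $\neg\Theta_M$ is valid on every filter validating $\mathrm{BH}^\to$.

*Proof.* Take such a filter $\langle S,N\rangle$ and any valuation of the variables of $\Theta_M$. Let the $\sigma_{i,j}$ and $\zeta$ be new variables.

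The right-hand sides of the $E_{i,j}$ define a monotone map on the complete lattice $\mathcal P(S)^{\mathbb N\times\mathbb N}$. By the Knaster–Tarski theorem, we can interpret the $\sigma_{i,j}$ so that all $E_{i,j}$ are true everywhere. Interpret $\zeta$ as the intersection of the truth sets of all the $\beta_i$, $\tau_{i,j}$ and $\gamma_j$.

Let $s$ satisfy $\Box(C\to\zeta)$. By closure under supersets, $s$ satisfies $\Box(C\to\xi)$ for each $\xi$ among these formulas. By Lemma 10, $s$ satisfies all $\beta_i$ and $\tau_{i,j}$, and then all $\gamma_j$. So $\Box(C\to\zeta)\to\zeta$ is true everywhere.

Since $\zeta$ implies $\beta_0\wedge\gamma_0$, the second premise of Lemma 9 is also true everywhere. Hence so is $\neg\Theta_M$. ∎

### 4.4 Machines that accept

Suppose that $c_n(0)=\mathsf{acc}$. We first build a structure that passes the seven tests, and then enlarge it to a frame with a black hole.

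**Definition 13 (Skeleton).** A *cell* is a pair $(i,j)$ with $0\le i\le n+1$ and $0\le j\le n$. Its *parity* is that of $i+j$. Order the cells linearly so that cells with larger $i+j$ come earlier. The *skeleton* is the following acyclic graph.

| point | skeleton successors | satisfies |
|---|---|---|
| the cell $(i,j)$ | $(i+1,j)$ and $(i,j+1)$, when these are cells | $C_{i+3j}$ |
| $p_y$, for each cell $y$ of parity $\varepsilon$ | $y$ | $P_\varepsilon$ |
| $w_y$, for each cell $y$ of parity $\varepsilon$ | $p_y$, and $p_z$ for all earlier cells $z$ of parity $1-\varepsilon$ | $W_\varepsilon$ |
| $w_*$ | $p_{(0,0)}$ | $W_*$ |
| $t$ | $w_*$ and all $w_y$ | $\mathit{Top}$ |

The formulas in the last column hold nowhere else. The cell $(i,j)$ carries the symbols $l_{c_j(i-1)}$, $m_{c_j(i)}$ and $r_{c_j(i+1)}$. It satisfies $\mathsf{live}$ iff $j<n$, and $\mathsf{first}$ iff $i=0$.

A point is *tested* if it satisfies the formula $T$ of some test. That test is then unique.

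**Lemma 14.** In the skeleton, the following hold for each test.

(a) $A$ and $B$ are disjoint, and each successor of a $T$-point satisfies $A\vee B$. A common successor of an $A$-point and a $B$-point satisfies $Q$.

(b) For every set $X$, each $T$-point has a $B$-successor with no $Q$-successor in $X$, or an $A$-successor with all its $Q$-successors in $X$.

*Proof.* Part (a) is clear from the table.

For (b), first consider a live cell $(i,j)$. If $i\le n$, its two successors both have $(i+1,j+1)$ as their only $Q$-successor. If $i=n+1$, its $A$-successor has no $Q$-successor. In both cases (b) holds.

Now consider $t$. Call a cell $y$ *marked* if it is even and $p_y\notin X$, or odd and $p_y\in X$. If all cells are marked, then $w_*$ has no successor in $X$. Otherwise let $y$ be the earliest unmarked cell. If $y$ is even, all successors of $w_y$ are in $X$. If $y$ is odd, none is. ∎

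**Definition 15 (The frame $\mathcal F_M$).** Add two points $e^0,e^1$, each seeing only itself. Give each skeleton point $x$ four private points $o_x,h_x,h^0_x,h^1_x$. If $x$ is tested, also give it the private *locks* defined below. The point $x$ sees exactly its skeleton successors, $o_x$, $h_x$, and its locks.

If $x$ is not tested, $o_x$ sees only itself. If $x$ is tested, $o_x$ sees $e^0$ and $e^1$.

Locks are defined by recursion along the acyclic skeleton. For a tested point $x$, let $y$ range over its skeleton successors and put
$$Z^1_x=\{h^1_x\}\cup\bigcup_{y\in A}\big(R(y)\setminus Q\big),\qquad Z^0_x=\{h^0_x\}\cup\bigcup_{y\in B}\big(R(y)\setminus Q\big).$$
For each $\varepsilon$ and each $z\in Z^\varepsilon_x$, the point $x$ has one lock. This lock sees $z$ and $e^{1-\varepsilon}$. It also sees $h_x^{1-\varepsilon}$, unless $z=h^\varepsilon_x$.

The *stage* of $y$, $p_y$ and $w_y$ is the position of the cell $y$ in the linear order. The points $w_*,t$ have the last stage, $e^0,e^1$ have the first, and a private point has the stage of its owner. Let $\Omega_k$ be the set of points of stage at most $k$.

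If $x$ has stage $k$, then $h_x$, $h_x^0$ and $h_x^1$ see exactly $\Omega_k$, with one exception: $h_{w_y}$ does not see the cells whose parity is opposite to that of $y$.

The frame is finite and serial, and each $\Omega_k$ is closed under successors. Call $e^0$, $e^1$ and the points $o_x$ *flat*.

**Lemma 16.** $\mathcal F_M$ has a black hole.

*Proof.* Let $p$ have truth set $X$. Give color $1$ to the points of $X$ and color $0$ to the others. Call a point *split* if it satisfies $\nabla p$.

The successors of a flat point see only themselves. So $\nabla\nabla p$ and $\nabla\nabla\nabla p$ are both false at flat points. If the coloring is constant on $\Omega_k$, they are both false throughout $\Omega_k$.

Suppose that the coloring is not constant on $\Omega_k$. We show that every non-flat point $v$ of stage $k$ satisfies $\nabla\nabla p$.

*The point $v$ sees a split point.* Unless $v$ is some $w_y$, it sees a point whose successor set is $\Omega_k$. Let $v=w_y$, and suppose that $h_v$ is not split. Then some earlier cell $z$ of parity opposite to $y$ differs in color from all the flat points of $\Omega_k$. Since $p_z$ sees $z$ and such a flat point, $p_z$ is split, and $v$ sees it.

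*The point $v$ sees a point that is not split.* Unless $v$ is tested, it sees a point with only one successor. Let $v$ be tested, and suppose that $o_v$ and all locks of $v$ are split. Since $o_v$ is split, we may assume, exchanging the colors if necessary, that $e^\varepsilon$ has color $\varepsilon$. The lock for $h^\varepsilon_v$ then shows that $h^\varepsilon_v$ has color $\varepsilon$. The other locks show that all of $Z^\varepsilon_v$ has color $\varepsilon$. By Lemma 14(b), $v$ has a $B$-successor that sees only color $0$, or an $A$-successor that sees only color $1$.

So $\nabla\nabla p$ holds at all non-flat points of stage $k$. Each of them sees both a flat point and a non-flat point of stage $k$. Therefore each of them also satisfies $\nabla\nabla\nabla p$. ∎

**Proposition 17.** If $M$ accepts, then $\Theta_M$ is satisfiable on a finite serial Kripke frame with a black hole.

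*Proof.* Use $\mathcal F_M$, with the variables of Def. 13 false outside the skeleton. Let $\mathsf f$ hold exactly at the flat points. For each test, let its variable $b$ hold exactly at $e^1$ and on the sets $Z^1_x$ with $x\in T$.

By Lemma 14(a), and since each private point has one owner, $Z^1_x\cap Z^0_{x'}=\emptyset$ for all $x,x'\in T$. So $b$ is false at $e^0$ and on every such $Z^0_{x'}$.

We check that $\theta$ holds at all non-flat points. Items 1, 4 and 5 are read off Defs. 13 and 15. For item 4, note the exception made for $h_{w_y}$.

For item 2, let $x\in T$. Each of $o_x$, $h_x$ and the locks of $x$ sees, outside $Q$, both a $b$-point and a $\neg b$-point. An $A$-successor $y$ sees $o_y\in Z^1_x$, and a $B$-successor $y$ sees $o_y\in Z^0_x$.

For item 3, the first conjunct is witnessed by $o_x$. The second is witnessed by $h_x$, which sees $o_x$ and $e^0$.

Hence $\Theta_M$ holds at $t$. ∎

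## 5 Non-axiomatizability

**Theorem 18.** The logic of the filters with a black hole is not recursively enumerable, either in $\mathcal L(\nabla,\bullet)$ or in $\mathcal L(\Box)$. The same holds for every class of filters validating $\mathrm{BH}^\to$ that contains all finite serial Kripke frames with a black hole.

*Proof.* Let $\mathbb F$ be such a class. If $M$ accepts, then by Props. 17 and 4, neither $\neg\Theta_M$ nor $\neg\Theta_M^\boxtimes$ is valid on $\mathbb F$.

Suppose that $M$ does not accept, and let $\mathcal F\in\mathbb F$. Both $\mathcal F$ and $\mathcal F^d$ are filters validating $\mathrm{BH}^\to$. By Props. 12 and 4, $\mathcal F$ validates both formulas.

So an enumeration of either logic would give an enumeration of the non-accepting machines. ∎

**Theorem 19.**

(a) $\mathbf K^{\nabla\bullet}+\mathrm{BH}$ is undecidable, and it is not the logic of any class of neighborhood frames.

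(b) Let $\Lambda$ be a normal modal logic that contains $\mathrm{BH}^\to$ and is valid on all finite serial Kripke frames with a black hole. Then $\Lambda$ is undecidable. If $\Lambda$ is recursively enumerable, it is not the logic of any class of neighborhood frames. This applies to $\mathbf K+\mathrm{BH}$ and $\mathbf{KD}+\mathrm{BH}$.

*Proof.* We begin with (b). By Props. 11 and 17, the set $\{M\mid\neg\Theta_M\in\Lambda\}$ contains every rejecting machine and no accepting one. So it is undecidable.

Suppose that $\Lambda$ is the logic of a class of frames. These frames are filters, as $\Lambda$ is normal. By Prop. 12, the set above consists of exactly the non-accepting machines. So $\Lambda$ is not recursively enumerable.

For (a), repeat the argument with $\Theta_M^\boxtimes$, using Props. 4 and 5. If a frame $\mathcal F$ validates $\mathbf K^{\nabla\bullet}+\mathrm{BH}$, then $\mathcal F^d$ validates $\mathbf K+\mathrm{BH}$. Thus $\mathcal F^d$ is a filter to which Prop. 12 applies. ∎

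**Remark 20.** Beyond normal modal reasoning, the proof of Prop. 12 uses only a fixed point and an infinite meet. Both exist in every complete Boolean algebra. So in Thm. 19(b), neighborhood frames may be replaced by modal algebras whose Boolean part is complete.

## 6 The Factive Logic

### 6.1 Proof system and soundness

Let $\mathbf T^{\nabla\bullet}$ be $\mathbf K^{\nabla\bullet}$ plus the axiom $\bullet p\to\nabla p$. This axiom is valid on $(t)$-frames, so $\mathbf T^{\nabla\bullet}+\mathrm{BH}$ is sound for the factive filters with a black hole. The axiom also refutes the second disjunct of $\boxtimes\varphi$, and so yields $\boxtimes\varphi\to\varphi$. Hence Prop. 5 extends to $\mathbf{KT}+\mathrm{BH}$ and $\mathbf T^{\nabla\bullet}+\mathrm{BH}$.

### 6.2 Completeness

Lemmas 21–23 concern the canonical model of $\mathbf{KT}+\mathrm{BH}$, which is reflexive. Write $\mathsf U$ for $\Box\Box$ and $\mathsf E$ for $\Diamond\Diamond$. The *cone* of a point is the set of points reachable from it. For a finite set $\Sigma$ of formulas, put
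$$H_\Sigma:=\bigwedge_{\psi\in\Sigma}(\mathsf U\psi\vee\mathsf U\neg\psi\vee\mathsf U\nabla\psi).$$

**Lemma 21.**

(a) $\mathsf U\varphi$ holds at $x$ iff $\varphi$ holds throughout the cone of $x$.

(b) $\mathsf E\Delta\varphi\to\Diamond\Delta\varphi$ holds everywhere.

(c) $\mathsf EH_\Sigma$ holds everywhere.

*Proof.* By $\mathrm{BH}^\to$ and reflexivity, $\Delta\Delta\varphi$ passes from a point to its successors. So if it holds at $x$, then $\nabla\varphi$ is constant on the cone of $x$.

If $\mathsf U\varphi$ holds at $x$, this makes $\nabla\varphi$ false on the cone, so $\varphi$ is true on the cone. This gives (a). If $\Box\nabla\varphi$ holds at $x$, it makes $\nabla\varphi$ true on the cone. This gives (b).

It also follows that $\Delta\Delta\psi$ implies $\mathsf U\psi\vee\mathsf U\neg\psi\vee\mathsf U\nabla\psi$. Every point sees a $\Delta\Delta\psi$-point, since $\Box\nabla\nabla\psi$ contradicts BH. Applying this to the members of $\Sigma$ in turn gives (c). ∎

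Fix a finite set $\Pi$ of variables. From now on all formulas are in these variables. Put
$$O:=\bigwedge_{p\in\Pi}(\mathsf Up\vee\mathsf U\neg p).$$
Every formula is constant on the cone of an $O$-point.

**Lemma 22.** For all formulas $\eta,\psi$ there is a formula $\varphi$ that agrees with $\psi$ at all $\eta$-points, and such that $\nabla\varphi$ holds wherever $\eta\vee O$ fails.

*Proof.* We enlarge $\eta$ in steps. Each step keeps the value of $\psi$ at the old $\eta$-points and gives it a definable value at the new ones.

First take the pairs $(D,\xi)=(\mathsf U\nabla p,\,p)$ for $p\in\Pi$, and $(D,\xi)=(O,\top)$, one after another. Add to $\eta$ the points satisfying $D\wedge\mathsf U\neg\eta$, and let $\psi$ agree with $\xi$ on them. The new points form a set closed under successors. So each new point outside $O$ sees two new points that differ on $\psi$.

By Lemma 21(c), every point reaches one of the sets $D$. Hence after these steps every point reaches $\eta$.

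Now do the following twice. Replace $\eta$ by $\Diamond\eta$, giving each new point the value of $\neg\Diamond(\eta\wedge\psi)$. Each new point then sees itself and an old point with the opposite value. By Lemma 21(a), $\eta$ is now true everywhere. The final $\psi$ is the required $\varphi$. ∎

**Lemma 23.** $\mathsf E\Box\xi\to\Diamond\Box\xi\vee\Diamond O$ holds everywhere.

*Proof.* Let $w$ satisfy $\mathsf E\Box\xi\wedge\neg\Diamond O$. We apply Lemma 22 three times, each time together with Lemma 21(b).

With $\eta=\bot$ we obtain $\varphi$ such that $\Delta\varphi$ is equivalent to $O$. So $\mathsf EO\to\Diamond O$ holds, and $O$ is false throughout the cone of $w$. We now work in that cone.

With $\eta=\neg\xi$ and $\psi=\top$ we obtain $\varphi$ with $\Box\neg\xi\to\Delta\varphi$ and $\Delta\varphi\to\neg\xi$. Hence $\mathsf E\Box\neg\xi\to\Diamond\neg\xi$, that is, $\Box\xi\to\mathsf U\Diamond\xi$.

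Finally take $\eta=\mathsf U\Diamond\xi$ and $\psi=\xi$. As $\eta$ passes to successors, the resulting $\varphi$ satisfies $\Box\xi\to\Delta\varphi$. So $w$ sees a $\Delta\varphi$-point $v$, and $v$ must satisfy $\eta$. Then $v$ satisfies $\Delta\xi\wedge\Diamond\xi$, and hence $\Box\xi$. ∎

We use the following theorem of Jiewertz [12, Thm. 6.1]: *a formula satisfiable on a Kripke frame with $R^3\subseteq R^2$ is satisfiable on a finite such frame.* The relation $R'$ below is a saturation of the kind used in that paper.

**Proposition 24.** Every $(\mathbf{KT}+\mathrm{BH})$-consistent formula $\chi$ is satisfiable on a finite reflexive Kripke frame with a black hole.

*Proof.* Let $\Sigma$ be the set of subformulas of $\chi$, and $\Pi$ the set of its variables. Let $\lambda$ be the conjunction of $\mathsf EH_\Sigma$ and the formulas
$$\Box\alpha\wedge\mathsf E\big(\Box\beta\wedge\neg\Diamond(\alpha\wedge\Box\beta)\big)\to\Diamond O,\tag{$**$}$$
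where $\alpha$ and $\beta$ range over conjunctions of subsets of $\Sigma$.

Each formula $(**)$ holds throughout the canonical model. Indeed, for $\xi:=\beta\wedge\neg(\alpha\wedge\Box\beta)$, its antecedent implies $\mathsf E\Box\xi$ and, by reflexivity, $\neg\Diamond\Box\xi$. So Lemma 23 applies.

*A finite model.* By Lemma 21(a), the logic contains $\Box\Box p\to\Box\Box\Box p$, so its canonical frame satisfies $R^3\subseteq R^2$. Let $\rho$ be the conjunction of all $\Box\psi\to\psi$ with $\Box\psi$ a subformula of $\chi\wedge\mathsf U\lambda$. By Jiewertz's theorem, the formula
$$\chi\wedge\mathsf U\lambda\wedge\rho\wedge\Box\rho\wedge\Box\Box\rho$$
holds at the root of a finite rooted model with $R^3\subseteq R^2$.

There $\rho$ holds everywhere, so adding all loops does not affect $\chi\wedge\mathsf U\lambda$. Add them, and then identify bisimilar points. Both operations preserve $R^3\subseteq R^2$. We obtain a finite reflexive model of $\chi$ in which $R^2$ is the reachability relation and $\lambda$ holds everywhere. In it every $O$-point is an *endpoint*, that is, it sees only itself.

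*Saturation.* Let $xR'y$ iff $xR^2y$ and $y$ satisfies each $\psi$ such that $\Box\psi\in\Sigma$ holds at $x$. Then $R\subseteq R'\subseteq R^2$, and replacing $R$ by $R'$ preserves the truth of all members of $\Sigma$. Moreover, $R'$ has the following three properties.

(i) $R'^2$ is the reachability relation.

(ii) If $w$ reaches $z$ and $R'(w)$ contains no endpoint, then $R'(v)\subseteq R'(z)$ for some $v\in R'(w)$.

(iii) If $z$ lies in a final strongly connected component $K$, then $R'(z)=K$.

Property (i) is clear. For (ii), let $\alpha$ be the conjunction of those $\psi$ for which $\Box\psi\in\Sigma$ holds at $w$, and define $\beta$ in the same way for $z$. By $(**)$, some $v\in R(z)$ satisfies $\alpha\wedge\Box\beta$, and this $v$ is as required. For (iii), note that $H_\Sigma$ holds throughout $K$. So if $\Box\psi\in\Sigma$ holds at $z$, then $\mathsf U\psi$ does too.

*The black hole.* Evaluate formulas with $R'$ under any valuation, and fix a point $w$.

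Suppose that $\nabla\nabla p$ is false at $w$. If $\nabla p$ is false throughout $R'(w)$, then $p$ is constant on the cone of $w$, by (i). If $\nabla p$ is true throughout $R'(w)$, then $w$ sees no endpoint, so $\nabla p$ is true on the whole cone, by (ii). In both cases $\nabla\nabla\nabla p$ is false at $w$.

Suppose that $\nabla\nabla p$ is true at $w$. By (ii), $w$ sees a point of some final component. By (iii), $\nabla\nabla p$ is false there. So $\nabla\nabla\nabla p$ is true at $w$. ∎

**Theorem 25.** $\mathbf T^{\nabla\bullet}+\mathrm{BH}$ and $\mathbf{KT}+\mathrm{BH}$ are sound and complete, in their respective languages, for the class of factive filters with a black hole. Both have the finite model property and are decidable.

*Proof.* For $\mathbf{KT}+\mathrm{BH}$, soundness is clear, and Prop. 24 gives completeness for the finite members of the class. Sec. 6.1 transfers this to $\mathbf T^{\nabla\bullet}+\mathrm{BH}$. Proofs and finite countermodels can both be enumerated, so the logics are decidable. ∎

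This logic is strictly weaker than $\mathbf{S4}$. Take a reflexive path $x\to y\to z$ and add an endpoint seen by all three points. The frame is not transitive, but it satisfies (i)–(iii), and so has a black hole.

## 7 Conclusion and Future Work

The logic of the filters with Fine's black hole cannot be effectively axiomatized. The evident candidate system is undecidable and fits no class of neighborhood frames. Over factive filters the same principle has a complete and decidable logic. So the consequences of the black hole depend sharply on whether ignorance is understood in terms of knowledge or of a non-factive attitude such as belief.

Three questions remain. First, our encoding uses Fitchean ignorance, through $\boxtimes$, and we do not know whether Thm. 18 holds for the language with $\nabla$ alone. Second, it uses closure under intersections, and we do not know whether the monotone frames with a black hole can be axiomatized. Third, we have not determined the exact degree of unsolvability of the logic in Thm. 18.
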